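\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Finite-dimensional control of the heat equation under point measurement: a short proof via a scalar majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katz and Fridman designed a finite-dimensional observer-based controller for the 1D heat equation with a constant reaction coefficient, Dirichlet actuation and an in-domain point sensor that detects the slow modes. They showed that a linear matrix inequality (LMI) guarantees exponential $H^1$-stability for initial data in $H^1_0$, and that this LMI is feasible for all large observer dimensions. We give a short, self-contained proof of their theorem, with the same LMI and decay rate. The contribution of all neglected modes to the measurement is bounded by the solution of one scalar ODE. Stability then follows from a finite-dimensional quadratic Lyapunov function, and feasibility from an explicit block-diagonal matrix. The same argument proves their sampled-data theorem.
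\end{abstract}

\section{Introduction}
Modal decomposition is a classical way to obtain finite-dimensional output feedback for parabolic PDEs \cite{Curtain,Balas}. Its main difficulty is that the neglected modes are excited by the control and return to the observer through the measurement. LMI conditions on the observer dimension $N$ were introduced in \cite{KF20}. Katz and Fridman \cite[Theorem 1]{KF} extended them to Dirichlet actuation with point measurement, where both operators are unbounded. Sampled-data versions appear in \cite[Theorem 2]{KF} and \cite{KFsamp}.

The stability proof in \cite{KF} differentiates a Lyapunov function that contains an infinite series, and splits the cross terms by fractional powers of the eigenvalues. The feasibility proof takes from \cite{KF20} a bound on the exponential of a matrix of order $2N+1$, and then balances several powers of $N$. Parts of this scheme have been simplified for related problems. Lhachemi and Prieur \cite{LP} avoid fractional powers for a Dirichlet boundary measurement by rescaling the estimation errors, and rely on a lemma that bounds solutions of Lyapunov equations uniformly in $N$. The shortest feasibility arguments known to us give a large weight to the errors of the stable observed modes \cite{KFred} and a small weight to their estimates \cite{HD}. The stability proofs in \cite{LP,KFred} still differentiate an infinite series. Closest to our treatment of the neglected modes is the small-gain analysis of Gr\"une and Meurer \cite{GM}, which uses variation of constants and cancellations between modes. Selivanov and Fridman \cite{SF} account for these modes through their $L^2$ gains.

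In this note we prove both theorems of \cite{KF} under their original hypotheses. The key observation is that the impulse response of the \emph{whole} tail is at most three times the exponential of its \emph{first} mode. Hence one scalar state can replace the tail in the Lyapunov analysis. No series is differentiated, no bound on a matrix exponential is needed, and the fractional powers in the LMI matter only because the product of two coefficients exceeds $3^2$.

The bound on the impulse response comes from the classical argument for bounded sine sums \cite{Zyg}. Scalar signals that dominate unmodeled dynamics are familiar in adaptive control \cite{JP}. Our feasibility argument is an explicit form of the weighting in \cite{KFred,HD}. The contribution is the reduction of the tail to one scalar state, with a constant small enough for the LMIs of \cite{KF} at every $N$.

\subsection{Notations and mathematical preliminaries}
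We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $\|f\|_{H^1}^2=\|f\|^2+\|f'\|^2$. The Euclidean norm is $|\cdot|$, and $|X|_P^2=X^TPX$. Matrix inequalities refer to symmetric matrices, whose lower blocks are marked by $*$.

Let $\lambda_n=n^2\pi^2$ and $\phi_n(x)=\sqrt2\sin(n\pi x)$, $n\ge1$. For $f\in H_0^1(0,1)$ put $f_n=\langle f,\phi_n\rangle$. Integration by parts shows that $f'$ has mean zero and cosine coefficients $n\pi f_n$. Parseval's identity and the Cauchy--Schwarz inequality, with $\sum_n2/\lambda_n=1/3$, give
\begin{equation}\label{parseval}
\|f'\|^2=\sum_{n\ge1}\lambda_nf_n^2,\qquad
\|f\|_{H^1}^2\le2\|f'\|^2,\qquad
\sqrt2\sum_{n\ge1}|f_n|\le\|f'\|.
\end{equation}
In particular, $\sum_nf_n\phi_n$ converges to $f$ uniformly.

\begin{lemma}\label{kernel}
For $\theta\in(0,\pi)$, $N\ge1$ and $t>0$,
\[
\Big|\sum_{n>N}\frac{2\sin n\theta}{n\pi}\,e^{-\lambda_nt}\Big|\le3e^{-\lambda_{N+1}t}.
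\]
\end{lemma}
\begin{IEEEproof}
The numbers $d_n=e^{-(\lambda_n-\lambda_{N+1})t}/n$, $n>N$, decrease and satisfy $0<d_n\le1/n$. In $\sum_{n>N}d_n\sin n\theta$ there are at most $1/\theta$ terms with $n\theta\le1$, each of modulus at most $\theta$. In the remaining terms $d_n<\theta$, and any sum of consecutive $\sin n\theta$ has modulus at most $1/\sin(\theta/2)\le\pi/\theta$. By summation by parts, these terms contribute at most $\pi$. Finally, $2(1+\pi)/\pi<3$.
\end{IEEEproof}

\section{Continuous-time control of the heat equation}
We first recall the design of \cite{KF}. Given $a\in\R$ and $x_*\in(0,1)$, the plant is
\begin{equation}\label{plant}
z_t=z_{xx}+az,\qquad z(0,t)=u(t),\quad z(1,t)=0,\qquad y(t)=z(x_*,t).
\end{equation}
The input is generated by $\dot u=v$, $u(0)=0$. Set
\[
r(x)=1-x,\qquad w=z-ru,\qquad q=v-au.
\]
Then $w_t=w_{xx}+aw-rq$ and $w(0,t)=w(1,t)=0$, so the coefficients $w_n=\langle w,\phi_n\rangle$ obey
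\begin{equation}\label{modes}
\dot w_n=(a-\lambda_n)w_n-b_nq,\qquad b_n=\langle r,\phi_n\rangle=\frac{\sqrt2}{n\pi}.
\end{equation}
Fix a decay rate $\delta>0$ and integers $N\ge N_0\ge1$ such that
\begin{equation}\label{mu}
\mu_n:=\lambda_n-a-\delta>0,\qquad n>N_0.
\end{equation}
The observer $\hat w=\sum_{n\le N}\hat w_n\phi_n$ and the controller are given by
\begin{align}
\dot{\hat w}_n&=(a-\lambda_n)\hat w_n-b_nq+l_n\big[y(t)-r(x_*)u(t)-\hat w(x_*,t)\big],\qquad \hat w_n(0)=0,\label{obs}\\
v&=K_0\col\{u,\hat w_1,\dots,\hat w_{N_0}\},\label{ctrl}
\end{align}
where $l_n=0$ for $n>N_0$. Let $c_n=\phi_n(x_*)$. With $n$ running over $1,\dots,N_0$, put
\[
A_0=\diag\{a-\lambda_n\},\quad B_0=\col\{b_n\},\quad C_0=\col\{c_n\}^T,\quad L_0=\col\{l_n\}.
\]
Define $A_1,B_1,C_1$ in the same way for $n=N_0+1,\dots,N$ (these blocks are absent if $N=N_0$), and let
\[
\tilde A_0=\begin{bmatrix}0&0\\aB_0&A_0\end{bmatrix},\qquad
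\tilde B_0=\begin{bmatrix}1\\-B_0\end{bmatrix},\qquad
\tilde L_0=\begin{bmatrix}0\\L_0\end{bmatrix}.
\]

\textbf{Assumption 1:} The gains $L_0,K_0$ do not depend on $N$, and the matrices $A_0-L_0C_0+\delta I$ and $\tilde A_0+\tilde B_0K_0+\delta I$ are Hurwitz.

This is equivalent to the Lyapunov inequalities that define the gains in \cite{KF}. The condition $c_1,\dots,c_{N_0}\ne0$ imposed there ensures that such gains exist and has no other role.

Introduce $e_n=w_n-\hat w_n$ for $n\le N$, and $\zeta=\sum_{n>N}c_nw_n$. The bracket in \eqref{obs} equals $\sum_{n\le N}c_ne_n+\zeta$. Hence the vectors
\[
Y=\col\{u,\hat w_1,\dots,\hat w_{N_0},e_1,\dots,e_{N_0}\},\qquad
X=\col\{Y,\hat w_{N_0+1},\dots,\hat w_N,e_{N_0+1},\dots,e_N\}
\]
satisfy
\begin{equation}\label{loop}
\dot X=FX+\mathcal L\zeta,\qquad q=\tilde K_0X=\mathcal K_0Y,
\end{equation}
where
\begin{gather*}
F=\begin{bmatrix}F_0&0&\mathcal L_0C_1\\-B_1\mathcal K_0&A_1&0\\0&0&A_1\end{bmatrix},\qquad
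F_0=\begin{bmatrix}\tilde A_0+\tilde B_0K_0&\tilde L_0C_0\\0&A_0-L_0C_0\end{bmatrix},\qquad
\mathcal L_0=\begin{bmatrix}\tilde L_0\\-L_0\end{bmatrix},\\
\mathcal L=\col\{\mathcal L_0,0,0\},\qquad
\mathcal K_0=[K_0,\,0_{1\times N_0}]-[a,\,0_{1\times2N_0}],\qquad
\tilde K_0=[\mathcal K_0,0,0].
\end{gather*}
As in \cite{KF}, we consider the classical solution with $w(\cdot,0)\in H_0^1(0,1)$. We use only that $w(\cdot,t)\in H^1_0(0,1)$, and that $X$ and the $w_n$ are continuous for $t\ge0$ and satisfy \eqref{modes}, \eqref{loop} for $t>0$.

We now replace the tail by a scalar. Variation of constants in \eqref{modes} gives
\begin{equation}\label{duhamel}
w_n(t)=e^{(a-\lambda_n)t}w_n(0)-b_n\int_0^te^{(a-\lambda_n)(t-s)}q(s)\,ds.
\end{equation}
Multiply by $c_n$ and sum over $n>N$. The sum and the integral commute, since $q$ is locally bounded and $\sum_{n>N}|b_nc_n|/(\lambda_n-a)<\infty$. As $b_nc_n=2\sin(n\pi x_*)/(n\pi)$, Lemma~\ref{kernel} and \eqref{parseval} yield
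\begin{equation}\label{major}
|\zeta(t)|\le\eta(t):=e^{(a-\lambda_{N+1})t}\|w_x(\cdot,0)\|+3\int_0^te^{(a-\lambda_{N+1})(t-s)}|q(s)|\,ds.
\end{equation}
The majorant $\eta$ solves
\begin{equation}\label{eta}
\dot\eta=(a-\lambda_{N+1})\eta+3|q|,\qquad\eta(0)=\|w_x(\cdot,0)\|.
\end{equation}

To state the LMI, associate with a scalar $\alpha_i>0$ the numbers
\begin{equation}\label{rhosigma}
\rho_i=\frac{4\alpha_i}{\sqrt N\pi^{3/2}},\qquad
\sigma_i=\frac{\lambda_{N+1}^{3/4}}{\alpha_i},\qquad\text{so that}\qquad
\rho_i\sigma_i=4\sqrt{N+1}\,\frac{N+1}{\sqrt N}\ge8\sqrt2>9.
\end{equation}
Consequently,
\begin{equation}\label{amgm}
6|\xi_1\xi_2|\le\rho_i\xi_1^2+\sigma_i\xi_2^2,\qquad\xi_1,\xi_2\in\R.
\end{equation}
The LMI of \cite{KF}, in the unknowns $P$ and $\alpha_1$, is
\begin{equation}\label{lmi}
\begin{bmatrix}\Phi&P\mathcal L&0\\ *&-2\mu_{N+1}&1\\ *&*&-\alpha_1\lambda_{N+1}^{-3/4}\end{bmatrix}<0,\qquad
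\Phi=PF+F^TP+2\delta P+\rho_1\tilde K_0^T\tilde K_0.
\end{equation}
By a Schur complement, \eqref{lmi} says that the quadratic form
\begin{equation}\label{Q}
Q_\beta(X,\zeta)=2X^TP\big[(F+\delta I)X+\mathcal L\zeta\big]+\rho_1(\tilde K_0X)^2-\beta\zeta^2
\end{equation}
is negative definite for $\beta=2\mu_{N+1}-\sigma_1$. We can now prove the main theorem of \cite{KF}.

\begin{theorem}\label{main}
Let $a\in\R$, $x_*\in(0,1)$, $\delta>0$ and $N\ge N_0\ge1$, and let \eqref{mu} and Assumption~1 hold. Suppose that $0<P\in\R^{(2N+1)\times(2N+1)}$ and $\alpha_1>0$ satisfy \eqref{lmi}. Then there is $M>0$ such that, for every $w(\cdot,0)\in H_0^1(0,1)$ and $t\ge0$, the closed-loop system \eqref{plant}, \eqref{obs}, \eqref{ctrl} satisfies
\begin{equation}\label{decay}
\begin{aligned}
\|w(\cdot,t)\|_{H^1}^2+|u(t)|^2&\le Me^{-2\delta t}\|w(\cdot,0)\|_{H^1}^2,\\
\|w(\cdot,t)-\hat w(\cdot,t)\|_{H^1}^2&\le Me^{-2\delta t}\|w(\cdot,0)\|_{H^1}^2.
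\end{aligned}
\end{equation}
Such $P$ and $\alpha_1$ exist for all sufficiently large $N$.
\end{theorem}

\begin{IEEEproof}
\emph{Stability.} Setting $X=0$ in \eqref{Q} shows that $\beta=2\mu_{N+1}-\sigma_1>0$. Let
\begin{equation}\label{V}
V=|X|_P^2+\eta^2.
\end{equation}
We use \eqref{loop}, \eqref{eta} and $Q_\beta\le0$, then \eqref{amgm}, then \eqref{major}:
\[
\dot V+2\delta V\le\beta\zeta^2-\rho_1q^2-2\mu_{N+1}\eta^2+6\eta|q|\le\beta(\zeta^2-\eta^2)\le0.
\]
Since $|X(0)|\le\|w(\cdot,0)\|\le\eta(0)$, there is a constant $C$, independent of the initial data, such that
\begin{equation}\label{Xq}
|X(t)|+|q(t)|\le Ce^{-\delta t}\eta(0).
\end{equation}
For $n>N$, \eqref{duhamel} now gives $e^{\delta t}|w_n(t)|\le|w_n(0)|+Cb_n\eta(0)/\mu_n$. As $\lambda_nb_n^2=2$,
\begin{equation}\label{tail}
e^{2\delta t}\sum_{n>N}\lambda_nw_n^2(t)\le\Big(2+4C^2\sum_{n>N}\mu_n^{-2}\Big)\|w_x(\cdot,0)\|^2.
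\end{equation}
The functions $w$ and $w-\hat w$ share this tail. Their first $N$ coefficients, and $u$, are bounded by $2|X|$. Thus \eqref{parseval}, \eqref{Xq} and \eqref{tail} imply \eqref{decay}.

\emph{Feasibility.} The matrix $F_0+\delta I$ is Hurwitz, so some $P_0>0$ solves $P_0F_0+F_0^TP_0+2\delta P_0=-I$. Put
\[
S=1+\sum_{n>N_0}\frac2{\mu_n},\qquad\text{and fix}\qquad p>S\big(|P_0\mathcal L_0|^2+|\mathcal K_0|^2\big).
\]
None of $P_0$, $S$, $p$ depends on $N$. We claim that
\begin{equation}\label{cert}
P=\rho_1\diag\{pP_0,\,I,\,p^2I\}\quad\text{makes $Q_\beta$ negative definite whenever }\beta>p^2\rho_1.
\end{equation}
Indeed, for arbitrary $(X,\zeta)$ write $g=\mathcal L_0^TP_0Y$ and $q=\mathcal K_0Y$. Then
\[
\frac{Q_\beta}{\rho_1}=-p|Y|^2+q^2+2pg\zeta-\frac\beta{\rho_1}\zeta^2
+2\sum_{n=N_0+1}^N\big[pgc_ne_n-b_nq\hat w_n-\mu_n(p^2e_n^2+\hat w_n^2)\big].
\]
Since $b_n^2,c_n^2\le2$, the cross terms satisfy
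\[
2pg\zeta\le g^2+p^2\zeta^2,\qquad
2pgc_ne_n\le\frac{2g^2}{\mu_n}+\mu_np^2e_n^2,\qquad
-2b_nq\hat w_n\le\frac{2q^2}{\mu_n}+\mu_n\hat w_n^2.
\]
Therefore
\[
\frac{Q_\beta}{\rho_1}\le-\big[p|Y|^2-S(g^2+q^2)\big]-\Big(\frac\beta{\rho_1}-p^2\Big)\zeta^2-\sum_{n=N_0+1}^N\mu_n(p^2e_n^2+\hat w_n^2).
\]
The bracket is positive definite in $Y$ by the choice of $p$, which proves \eqref{cert}. Now take $\alpha_1=1$. As $N\to\infty$, we have $\rho_1\to0$ and $\beta=2\mu_{N+1}-\lambda_{N+1}^{3/4}\to\infty$, so \eqref{cert} gives \eqref{lmi} for all large $N$.
\end{IEEEproof}

\begin{corollary}\label{corz}
If the hypotheses of Theorem~\ref{main}, including \eqref{lmi}, hold, then for some $M'>0$
\[
\|z(\cdot,t)\|_{H^1}^2+\|z(\cdot,t)-\hat w(\cdot,t)\|_{H^1}^2\le M'e^{-2\delta t}\|z(\cdot,0)\|_{H^1}^2.
\]
\end{corollary}
\begin{IEEEproof}
Use \eqref{decay}, $z=w+ru$ and $z(\cdot,0)=w(\cdot,0)$.
\end{IEEEproof}

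\begin{remark}
The estimate \cite[(40)]{KF} uses that $\lambda_n-\lambda_n^{3/4}/(2\alpha_1)$, $n>N$, is smallest at $n=N+1$. The LMI guarantees this when $a+\delta\ge0$, but not for every negative $a$. The proof above has no such step and covers all $a\in\R$.
\end{remark}

The next statement is a complement and is used only in the example. It involves the following quantities, which do not depend on $N$:
\[
G(s)=\mathcal K_0(sI-F_0)^{-1}\mathcal L_0,\qquad\gamma=\sup_{\omega\in\R}|G(-\delta+i\omega)|.
\]

\begin{proposition}\label{exact}
Under \eqref{mu} and Assumption~1, the LMI \eqref{lmi} has a solution $P>0$, $\alpha_1>0$ if and only if
\begin{equation}\label{threshold}
\gamma<\frac{N^{1/4}\mu_{N+1}}{2(N+1)^{3/4}}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The block structure of $F$ shows that $F+\delta I$ is Hurwitz and that $\tilde K_0(sI-F)^{-1}\mathcal L=G(s)$. For such a system, the strict bounded real lemma (see, e.g., \cite{GA}) states that some $P>0$ makes \eqref{Q} negative definite if and only if $\gamma^2<\beta/\rho_1$. By \eqref{rhosigma},
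\[
\frac{\beta}{\rho_1}=\frac{\sigma_1(2\mu_{N+1}-\sigma_1)\sqrt N}{4(N+1)^{3/2}},
\]
and this is largest at $\sigma_1=\mu_{N+1}$.
\end{IEEEproof}

\section{Sampled-data control of the heat equation}
Let $0=s_0<s_1<\dots$ be the measurement times and $0=t_0<t_1<\dots$ the control update times. Both sequences tend to infinity, with $s_{k+1}-s_k\le\tau_{M,y}$ and $t_{j+1}-t_j\le\tau_{M,u}$. On $[s_k,s_{k+1})\cap[t_j,t_{j+1})$, the implementation in \cite{KF} replaces the bracket in \eqref{obs} by its value at $s_k$ and uses the generalized hold $\dot u(t)=v(t_j)$, with $v$ from \eqref{ctrl}. Accordingly, $q(t)=v(t_j)-au(t)$ in \eqref{modes} and \eqref{obs}. Put
\begin{gather*}
\Upsilon_y=X(s_k)-X(t),\qquad\Upsilon_u=X(t_j)-X(t),\qquad\hat K_0=[K_0,\,0_{1\times(2N-N_0)}],\\
F_1=\mathcal L\,[0,C_0,0,C_1],\qquad\mathcal B=\col\{-\tilde B_0,0,B_1,0\},\qquad R=[F,\mathcal L,F_1,-\mathcal B].
\end{gather*}
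Between the sampling times, \eqref{loop} becomes
\begin{equation}\label{sloop}
\dot X=R\xi,\qquad\xi=\col\{X,\zeta(s_k),\Upsilon_y,\hat K_0\Upsilon_u\},\qquad q=\tilde K_0X+\hat K_0\Upsilon_u.
\end{equation}
The bound \eqref{major} remains valid, because it holds for any piecewise continuous $q$.

Given $\delta_1>0$, let $\delta_0=\delta+\delta_1$, $\varepsilon_y=\tau_{M,y}^2e^{2\delta_0\tau_{M,y}}$ and $\varepsilon_u=\tau_{M,u}^2e^{2\delta_0\tau_{M,u}}$, and define
\[
\Theta=\begin{bmatrix}
\Phi&P\mathcal L&P(F_1-2\delta_1I)&-P\mathcal B\\
*&-2\delta_1&0&0\\
*&*&-2\delta_1P-\frac{\pi^2}4W_1&0\\
*&*&*&\rho_2-\frac{\pi^2}4W_2
\end{bmatrix}.
\]
The two LMIs of \cite[Theorem 2]{KF}, the second after a Schur complement, read
\begin{gather}
\Theta+R^T\big(\varepsilon_yW_1+\varepsilon_u\hat K_0^TW_2\hat K_0\big)R<0,\label{slmi1}\\
\sigma_1+\sigma_2<2(\mu_{N+1}-\delta_1).\label{slmi2}
\end{gather}

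\begin{theorem}\label{sampled}
Let \eqref{mu} and Assumption~1 hold, let $\delta_1>0$, and let $\delta_\tau\in(0,\delta)$ be the unique root of $\delta_\tau=\delta_0-\delta_1e^{2\delta_\tau\tau_{M,y}}$. Suppose that matrices $P,W_1>0$ and scalars $\alpha_1,\alpha_2,W_2>0$ satisfy \eqref{slmi1} and \eqref{slmi2}. Then, for $w(\cdot,0)\in H_0^1(0,1)$, the sampled-data system satisfies \eqref{decay} and the estimate of Corollary~\ref{corz} with $\delta_\tau$ in place of $\delta$. For every sufficiently large $N$, these LMIs are feasible when $\tau_{M,y}$ and $\tau_{M,u}$ are small enough (depending on $N$).
\end{theorem}

\begin{IEEEproof}
\emph{Stability.} Following \cite{KF}, add to \eqref{V} the Wirtinger terms of \cite{LF,SF16}:
\begin{align*}
W(t)=V(t)&+\int_{s_k}^te^{-2\delta_0(t-s)}\Big[\varepsilon_y|\dot X(s)|_{W_1}^2-\frac{\pi^2}4|\Upsilon_y(s)|_{W_1}^2\Big]ds\\
&+W_2\int_{t_j}^te^{-2\delta_0(t-s)}\Big[\varepsilon_u|\hat K_0\dot X(s)|^2-\frac{\pi^2}4|\hat K_0\Upsilon_u(s)|^2\Big]ds.
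\end{align*}
Wirtinger's inequality states that $\frac{\pi^2}4\int_c^d|f|^2\le(d-c)^2\int_c^d|f'|^2$ for $f\in H^1(c,d)$ with $f(c)=0$. In the first integral, $e^{-2\delta_0(t-s)}\le1$ and $\varepsilon_ye^{-2\delta_0(t-s)}\ge\tau_{M,y}^2$, so this integral is nonnegative. The same holds for the second. Each integral is reset to zero at its own sampling times. Hence $W\ge V$, $W(0)=V(0)$, and $W$ has no upward jumps.

By \eqref{eta}, \eqref{amgm} and \eqref{slmi2},
\[
\frac{d}{dt}\eta^2+2\delta_0\eta^2=-2(\mu_{N+1}-\delta_1)\eta^2+6\eta|q|\le\rho_1(\tilde K_0X)^2+\rho_2(\hat K_0\Upsilon_u)^2.
\]
Let $\Psi$ be the matrix in \eqref{slmi1}. Differentiating $W$ along \eqref{sloop}, and then using $X+\Upsilon_y=X(s_k)$ and \eqref{major}, we get
\[
\dot W+2\delta_0W\le\xi^T\Psi\xi+2\delta_1\big(|X+\Upsilon_y|_P^2+\zeta^2(s_k)\big)\le2\delta_1W(s_k).
\]
On $[s_k,s_{k+1}]$, the function $\psi(t)=e^{-2\delta_\tau(t-s_k)}W(s_k)$ satisfies
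\[
\dot\psi+2\delta_0\psi=2\delta_1e^{2\delta_\tau\tau_{M,y}}\psi\ge2\delta_1W(s_k).
\]
So $e^{2\delta_0t}(W-\psi)$ is nonincreasing there and vanishes at $s_k$. By induction on $k$, $W(t)\le e^{-2\delta_\tau t}V(0)$. Since $t-t_j\le\tau_{M,u}$, this gives \eqref{Xq} with $\delta_\tau$ in place of $\delta$. As $\lambda_n-a-\delta_\tau\ge\mu_n$, the estimates \eqref{tail} and \eqref{decay}, and the estimate for $z$, follow as before with the rate $\delta_\tau$.

\emph{Feasibility.} Take $\alpha_1=\alpha_2=1$. For large $N$, \eqref{slmi2} holds and $2\delta_1>p^2\rho_1$. Choose $P$ as in \eqref{cert}. The leading $2\times2$ block of $\Theta$ is the matrix of $Q_{2\delta_1}$, so it is negative definite. By a Schur complement, $\Theta<0$ for $W_1=\kappa I$ and $W_2=\kappa$ with $\kappa$ large. The other term in \eqref{slmi1} tends to zero with $\tau_{M,y}$ and $\tau_{M,u}$.
\end{IEEEproof}

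\section{Numerical example}
Condition \eqref{threshold} can be checked by hand for the data of \cite{KF}: $a=10$, $\delta=0.1$, $N_0=1$, $L_0=0.7062$ and $K_0=[k_1,k_2]=[-4.8237,-5.2287]$. The sensor position is not specified there, and we take $x_*=1/2$. With $a_1=a-\pi^2$,
\[
G(s)=\frac{k_2L_0(s-a)}{s^2-(k_1+a_1-b_1k_2)s+k_1a_1-ab_1k_2}\cdot\frac{s-a_1}{s-a_1+\sqrt2L_0}.
\]
The denominators are the characteristic polynomials of the diagonal blocks of $F_0$. They are approximately $s^2+2.34s+22.91$ and $s+0.87$, so Assumption~1 holds. For $s=-0.1+i\omega$ the second factor has modulus at most one, and
\[
|G(s)|^2\le\frac{13.7\,(\omega^2+102.1)}{\omega^4-41\omega^2+514}<25.
\]
Thus $\gamma\le5$. The right-hand side of \eqref{threshold} exceeds $8.7$ at $N=1$, so for this sensor a one-dimensional observer suffices.

\section{Conclusions}
A uniform bound on one sine series reduces the neglected modes to a single scalar state. With it, the continuous-time and sampled-data theorems of \cite{KF} follow from Lyapunov arguments for ODEs, with unchanged LMIs and decay rates. The bound relies on the explicit eigenfunctions, and equations with variable coefficients would need a substitute for Lemma~\ref{kernel}.

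\end{document}
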